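# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS WITHOUT LINEAR INDEPENDENCE: A DICHOTOMY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke showed that the subproblems of sequential quadratic programming identify the active constraints at a nondegenerate solution with linearly independent active gradients, and he asked for a second-order theory that dispenses with independence. We prove that no Borel condition on the first and second derivatives can characterize identification. The setting is that of inequality constraints and of methods that take unit steps to points of the exact linearization. Fix any gradients satisfying the Mangasarian–Fromovitz and strict complementarity conditions. If the constraint gradients have even one linear dependency then, after a fixed number of variables and independent constraints are adjoined, the set of constraint Hessians for which identification occurs is complete coanalytic. For rational data the corresponding decision problem is $\Pi^1_1$-complete. The programs used in the proof are convex and quadratically constrained, and Wilson's method converges locally quadratically on them. A parallel dichotomy holds for strong identification of the optimal face. When the dimension may vary, no algorithm can distinguish programs on which identification always occurs from programs on which it fails for a set of starting points of positive measure.

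**Key words.** active constraints, linear independence condition, sequential quadratic programming, Newton's method, undecidability, coanalytic sets

**AMS subject classifications.** 90C30, 90C55, 65K05, 03D35, 03E15

## 1. Introduction

Consider the program

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

with continuously differentiable data. Sequential quadratic programming (SQP) moves from $x^k$ to a point $x^{k+1}$ of the polyhedron obtained by linearizing the constraints at $x^k$. The identification question is whether the linearized constraints that are active at $x^{k+1}$ are, for large $k$, the constraints active at the limit.

Extending work of Burke and Moré [6], Burke [5] proved that they are, provided that the limit is nondegenerate and the active gradients are linearly independent (LI). He also considered the weaker requirement that the selected constraints generate the normal cone at the limit, which he called strong identification. He showed that his first-order arguments deliver this only under a slight relaxation of LI, and he proposed the development of a second-order theory in which LI would not be needed.

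Later work has approached the problem by changing what is identified or how it is identified. Lewis and Wright [16] show, without LI, that the selected constraints support a multiplier. Facchinei, Fischer, and Kanzow [9], Wright [23], and Oberlin and Wright [19] recover the active set under second-order conditions by means of separate estimates. Identifiable manifolds and sets are studied in [8], [13], and enlarged identifiable sets for degenerate problems in [7], [10]. These results do not determine the programs on which the unmodified SQP subproblems find the active set.

We show that these programs have no tractable description, and that LI is exactly the dividing line. Our main result is Theorem 6.1. Take any gradients that satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) and nondegeneracy but violate LI, and adjoin sufficiently many variables and independent constraints. Consider the convex quadratically constrained programs having these gradients and the identity as objective Hessian. They form a finite-dimensional cone, and second-order data determine them completely. *The programs in this cone for which identification occurs do not form a Borel set.* In particular, no semialgebraic condition on derivatives of any order describes them, nor does any countable combination of such conditions. For strong identification the same holds exactly when Burke's relaxation of LI fails.

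The theorem concerns unit steps and exact linearizations. It rules out characterizations, but not sufficient conditions or the separate estimates mentioned above. The programs are specially constructed, and we do not estimate the number of adjoined variables.

Arnold [2] proved that semialgebraic conditions on jets cannot decide Lyapunov stability, and our conclusion is of the same kind. Machines have been simulated by piecewise affine maps [3], [18] and by polynomial differential equations [12]. The global convergence set of Newton's method is undecidable over the reals [4]. In contrast, our simulation takes place arbitrarily near a regular zero, where Newton's method converges quadratically, and it must remain sound from every starting point. We borrow two ideas. The first is that termination under countable nondeterminism is $\Pi^1_1$-complete [1], [14]. The second is to compute with exponents, as in ultradiscretization [21].

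Definitions and the positive half of the dichotomy are given in §2. In §3 one linear dependency is used to convert identification into a question about the monotonicity of Newton iterates. Counter machines are represented by rational maps in §4, and these maps are embedded in Newton's method in §5. The main results are proved in §6 and applied to the algorithms of Wilson [22] and Fletcher [11] in §7. Appendix A contains one technical proof.

Norms are Euclidean, $\sigma_+:=\max\{\sigma,0\}$, and $\mathbf 1$ is a vector of ones. A subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. It is *complete* in its class if every subset of Cantor space in that class is its preimage under a continuous map. Complete sets are not Borel [15]. The effective counterparts of these classes are $\Sigma^1_1$ and $\Pi^1_1$. A $\Pi^1_1$-complete set of integers is not decidable, or even arithmetical [20].

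## 2. Linearizations, runs, and types

We place the solution at the origin and discard the inactive constraints.

DEFINITION 2.1. A *type* is a list $\mathcal T=(c;a_1,\dots,a_m)$ of vectors in $\mathbb R^n$ such that

(a) (MFCQ) some $d$ satisfies $a_i^Td<0$ for all $i$, and

(b) (nondegeneracy) the set $U:=\{u\ge0: c+\sum_iu_ia_i=0\}$ contains a strictly positive vector.

A program has type $\mathcal T$ if $g(0)=0$, $\nabla f(0)=c$, and $\nabla g_i(0)=a_i$. The type satisfies LI if the $a_i$ are linearly independent. It satisfies *ray independence* (RI) if one obtains independent vectors by taking one generator from each of the distinct rays $\mathbb R_+a_i$.

By (a), $U$ is a polytope. RI is the condition of [5, Thm. 6.3]. We write $\mathcal T[N]$ for the type obtained by adjoining variables $\eta_1,\dots,\eta_N$, constraints $\eta_j\le0$, and the objective term $-\sum_j\eta_j$. Its multiplier set is $U\times\{\mathbf 1\}$, and its constraint gradients have the same linear dependencies as those of $\mathcal T$.

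Set
$$L(x):=\{y: g_i(x)+\nabla g_i(x)^T(y-x)\le0,\ i=1,\dots,m\}.$$
For $y\in L(x)$ let $A(x,y)$ be the set of indices at which equality holds, and put
$$\operatorname{res}(x,y):=\operatorname{dist}\big(-\nabla f(x)\,\big|\,\operatorname{cone}\{\nabla g_i(x):i\in A(x,y)\}\big).$$
This is the norm of the projected gradient used in [5].

DEFINITION 2.2. A *run* is a sequence $x^k\to0$ with $x^{k+1}\in L(x^k)$ and $\operatorname{res}(x^k,x^{k+1})\to0$. Write $A_k:=A(x^k,x^{k+1})$. A program has *property* (I) if, in every run, $A_k=\{1,\dots,m\}$ for all large $k$. It has *property* (S) if, in every run,
$$\operatorname{cone}\{a_i:i\in A_k\}=\operatorname{cone}\{a_1,\dots,a_m\}\tag{2.1}$$
for all large $k$.

Clearly (I) implies (S). The SQP subproblem is
$$Q(x,H):\qquad \text{minimize } \nabla f(x)^T(y-x)+\tfrac12(y-x)^TH(y-x)\quad\text{over } y\in L(x).$$
Its stationary points satisfy $\operatorname{res}(x,y)\le\|H(y-x)\|$. Thus every SQP sequence that converges to the origin with unit steps and bounded matrices is a run.

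The next two statements are essentially in [5, §6]. We include their short proofs.

LEMMA 2.1. *For a program of type $\mathcal T$ the following hold.*

(1) *The vectors $u\ge0$ with $\|\nabla f(x)+\sum_iu_i\nabla g_i(x)\|\le1$ are uniformly bounded for $x$ near $0$.*

(2) *If $y\in L(x)$ and $x$, $y$, and $\operatorname{res}(x,y)$ are sufficiently small, then $A(x,y)$ contains the support of some $u\in U$.*

*Proof.* For (1), take the inner product with $d$. If (2) failed along a sequence, we could assume that $A(x,y)$ is constant along it. By (1), the coefficient vectors attaining $\operatorname{res}(x,y)$ would have a cluster point. This point lies in $U$ and is supported in $A(x,y)$, a contradiction. □

PROPOSITION 2.1. *If $\mathcal T$ satisfies* LI, *every program of type $\mathcal T$ has property* (I). *If $\mathcal T$ satisfies* RI, *every such program has property* (S).

*Proof.* Under RI, the sum of $u_ia_i$ over the indices on a given ray is the same for all $u\in U$. It is nonzero by nondegeneracy. Hence the support of every multiplier contains an index from each ray. Under LI each ray carries one index. Now apply Lemma 2.1. □

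## 3. Reduction to Newton's method

Throughout this section $\mathcal T$ is a type that violates LI.

LEMMA 3.1. *There is a vector $e\in\mathbb R^m$, rational if $\mathcal T$ is, with the following properties.*

(1) $\{e^Tu:u\in U\}=[0,1]$.

(2) *Suppose that $\sigma>0$ and $a_i^T\xi+\sigma e_i\le0$ for all $i$. Then the set $J$ of indices at which equality holds is not $\{1,\dots,m\}$. If* RI *fails, then $\{a_i:i\in J\}$ does not generate $\operatorname{cone}\{a_1,\dots,a_m\}$.*

*Proof.* Let $V$ be the proper subspace $\{(a_i^T\xi)_{i}:\xi\in\mathbb R^n\}$ of $\mathbb R^m$. If RI holds, any $e\notin V$ satisfies (2).

Suppose that RI fails. The cone generated by the $a_i$ is pointed. Some ray $R=\mathbb R_+a_l$ lies in the span of the extreme rays other than $R$: take a nonextreme ray if there is one, and otherwise use a dependency among the extreme rays. Put $e_i=1$ if $a_i\in R$ and $e_i=0$ otherwise. A vector $\xi$ orthogonal to the other extreme rays is orthogonal to $R$. This shows that $e\notin V$. It also shows that $J$ cannot contain an index from each of those rays, since constraint $l$ would then be violated. Thus (2) holds.

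By nondegeneracy the affine hull of $U$ is parallel to $V^\perp$, so $e^Tu$ is not constant on $U$. The vector $(a_i^Td)_i$ has the constant nonzero inner product $-c^Td$ with the elements of $U$. We obtain (1) by adding a multiple of this vector to $e$ and scaling by a positive number. These operations preserve (2). For rational $\mathcal T$, all choices can be made rational. □

For a quadratic form $q$ and points $x,y$, write
$$\langle q\rangle:=q(x)-\nabla q(x)^Ty.$$
The linearization of $q$ at $x$, evaluated at $y$, is $-\langle q\rangle$. If $\alpha,\beta$ are linear forms and primes denote values at $y$, then
$$\langle\alpha\beta\rangle=\alpha\beta-\alpha\beta'-\alpha'\beta.\tag{3.1}$$

DEFINITION 3.1. A *quadratic system* is a map $F(z)=z+q(z)$ on $\mathbb R^N$ whose components $q_j$ are quadratic forms. Its Newton step $z\mapsto z'$ is given by $z'=\langle q\rangle$. A Newton sequence is *descending* if it converges to $0$ and its first coordinate is strictly decreasing.

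We associate a program $P(F)$ with a quadratic system $F$. Its variables are $x=(\xi,\eta,\rho)\in\mathbb R^n\times\mathbb R^N\times\mathbb R$. Define a surjective linear map $v=(p,z)$ by
$$p:=c^T(\xi+\rho d),\qquad z:=\eta-\rho\mathbf 1 .$$
The program is
$$
\begin{array}{lll}
P(F):&\text{minimize}& c^T\xi-\mathbf 1^T\eta-\rho+\tfrac12\|x\|^2\\[2pt]
&\text{subject to}& a_i^T\xi-e_i\,pz_1-K(a_i^Td)\|v\|^2\le0,\quad i=1,\dots,m,\\[2pt]
&&\eta_j+q_j(z)+K\|v\|^2\le0,\quad j=1,\dots,N,\\[2pt]
&&\rho+K\|v\|^2\le0 .
\end{array}
$$
Here $K$ is an integer large enough to make every constraint convex. The program has type $\mathcal T[N+1]$, and the origin is its unique solution.

LEMMA 3.2. *For $P(F)$, let $y\in L(x)$ with $x$, $y$, and $\operatorname{res}(x,y)$ sufficiently small. Put $\sigma:=\langle pz_1\rangle$. Then*
$$\rho'=\langle K\|v\|^2\rangle,\qquad z'=\langle q\rangle,\qquad p'=\sigma_+,\qquad \sigma+z_1\sigma_+=p\,(z_1-z_1').\tag{3.2}$$
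*In particular, $\sigma$ has the sign of $p(z_1-z_1')$. If $\sigma=0$, every linearized constraint is active. If $\sigma>0$, some linearized constraint is inactive, and if in addition* RI *fails, then $A(x,y)$ does not satisfy* (2.1).

*Proof.* By Lemma 2.1 the last $N+1$ linearized constraints are active. This gives the first two equations. The first $m$ linearized constraints then read
$$a_i^T(\xi'+\rho'd)+\sigma e_i\le0.\tag{3.3}$$
Summing with weights $u\in U$ gives $p'\ge\sigma e^Tu$. By Lemma 2.1 equality holds for some $u\in U$, so $p'=\sigma_+$ by Lemma 3.1(1). The last equation in (3.2) now follows from (3.1).

If $\sigma=0$, then $p'=0$. Summing (3.3) with strictly positive weights from $U$ shows that equality holds for every $i$. If $\sigma>0$, apply Lemma 3.1(2). □

LEMMA 3.3. *Let $\mathcal H$ be a bounded set of symmetric matrices $H$ for which $y^T(H-I)y$ is a positive semidefinite quadratic form in $v(y)$. For $x$ near $0$, the subproblem $Q(x,H)$ of $P(F)$ has a unique solution $S(x)$. It is independent of $H\in\mathcal H$ and satisfies $\|S(x)\|=O(\|x\|^2)$.*

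*Proof.* By convexity $0\in L(x)$. Since $H\succeq I$, there is a unique solution $y$, and comparison with $0$ gives
$$\nabla f(x)^T(y-x)+\tfrac12\|y-x\|^2\le O(\|x\|).$$
Thus $y$ remains bounded as $x\to0$. Every cluster point $\bar y$ lies in $L(0)$ and satisfies $\nabla f(0)^T\bar y+\frac12\|\bar y\|^2\le0$. The first term is nonnegative on $L(0)$, so $\bar y=0$. Hence Lemma 3.2 applies for small $x$, uniformly over $\mathcal H$.

Equations (3.2) determine $z'$, $\sigma$, $p'$, and $\rho'$ from $x$, and each is $O(\|x\|^2)$. Among the points of $L(x)$ with these values, the objective of $Q(x,H)$ differs from $\frac12\|y\|^2$ by a constant. So $y$ is the one of least norm, whatever $H$ is.

Finally, let $\xi^\pm$ minimize $c^T\xi$ subject to $a_i^T\xi\pm e_i\le0$ for all $i$. By duality the optimal values are $1$ and $0$. Taking $\xi'+\rho'd=|\sigma|\xi^\pm$, with the sign of $\sigma$, gives a competing point of norm $O(\|x\|^2)$. □

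THEOREM 3.1. (1) *If $F$ has no descending sequence, then $P(F)$ has property* (I).

(2) *Suppose that $x^0$ is sufficiently small, $p(x^0)>0$, and $z(x^0)$ starts a descending sequence. Then $x^{k+1}=S(x^k)$ defines a run in which no $A_k$ is the full index set. If* RI *fails, no $A_k$ satisfies* (2.1).

*Proof.* (1) In any run, Lemma 3.2 applies from some index on. Thereafter $z^k$ is a Newton sequence and, after one more step, $p^k\ge0$. No tail of this sequence is descending, so $z_1^k\le z_1^{k+1}$ for some such $k$. Then $\sigma^k\le0$ and $p^{k+1}=0$. By (3.2), $p$ and $\sigma$ vanish at all later steps, so all constraints are active.

(2) By Lemma 3.3 the sequence is a run, and Lemma 3.2 applies at every step. Induction gives $p^k>0$ and $\sigma^k>0$ for all $k$. □

It remains to construct quadratic systems for which the existence of a descending sequence is hard to determine. The notation of the next two sections is independent of that used for NLP.

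## 4. Counter machines and rational maps

Let $\mathcal C$ be the Cantor set. We identify $t=\sum_{i\ge1}2t_i3^{-i}\in\mathcal C$ with its sequence of digits $t_i\in\{0,1\}$.

DEFINITION 4.1. A *machine* has finitely many states, labeled by integers and including *start* and *stop*, and finitely many counters with values in $\mathbb N$. At each step it receives an input bit. Its *observation* is the integer vector consisting of the state, one flag for each counter (equal to $1$ if the counter is zero and to $0$ otherwise), and the input bit. The observation determines

- the next state;
- for each counter $n$, an update $n\mapsto(n+\Delta)_+$ with $\Delta\in\{-1,0,1\}$;
- an output, which is $0$, $1$, the separator $\#$, or nothing.

A *computation* is an infinite sequence of steps that avoids the stop state. It may begin in any state with any counter values. It is *proper* if it begins at step $0$ in the start state with zero counters, and *fair* if infinitely many inputs are $1$. A *query* is the string of digits output after a separator and before the next one, if any.

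For a map $G(\omega,o)$, inputs $o_j\in[0,1]$, and $0<\delta<1$, a *$\delta$-orbit* is a sequence satisfying
$$\|\omega_{j+1}-G(\omega_j,o_j)\|\le\delta^{4^j},\qquad j\ge0 .$$

LEMMA 4.1. *From a machine one can compute a rational map $G_t(\omega,o)$, affine in the parameter $t$, and a rational function $\Gamma(\omega,o)$. They have rational coefficients and a common denominator $Q(\omega,o)\ge1$. For each $t\in\mathcal C$ the following hold.*

(1) *Suppose that a $\delta$-orbit of $G_t$ satisfies $\Gamma(\omega_j,o_j)<1$ for all $j$. Then there is a computation, indexed by all large $j$, whose input is $1$ whenever $o_j\ge3/4$. For each $l$, only finitely many of its queries disagree with $t$ in one of the first $l$ places.*

(2) *There are $\omega^\circ$, $\delta$, and numbers $\varepsilon_j>0$ with the following property. Consider a proper computation that outputs no digit before its first separator, and in which a query begun at step $j$ is an initial segment of $t$ of length at most $j$. Let $o_j\ge1-\varepsilon_j$ when its input is $1$, and $o_j\le0.51$ when its input is $0$. Then every $\delta$-orbit with $\omega_0=\omega^\circ$ satisfies $\Gamma(\omega_j,o_j)\le3/4$ for all $j$.*

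The proof is given in Appendix A.

We shall use two machines. Every primitive recursive function can be computed by a block of increments and nested loops of the form "while $n>0$, decrease $n$ and execute a body that does not alter $n$" [17]. Copying and clearing counters are loops of this form, and each block first clears its scratch counters. By induction on the nesting depth, such a block terminates *wherever it is entered and whatever the counters contain*.

The characteristic sequences of trees on $\mathbb N$ that have an infinite branch form a complete analytic set [15, §27]. Fix a $\Sigma^1_1$-complete set $E\subset\mathbb N$. Let $\mathcal A\subset\mathcal C$ consist of those characteristic sequences, prefixed by the digit $0$, together with the sequences $1^{i+1}000\cdots$ for $i\in E$. The latter sequences represent rational numbers. The set $\mathcal A$ is $\Sigma^1_1$ and complete analytic. By Kleene's normal form [20, Chap. 16], there is a primitive recursive set $T$ of pairs of finite sequences of equal length, closed under initial segments, such that
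$$t\in\mathcal A\iff\text{there is }\nu\in\mathbb N^{\mathbb N}\text{ with }(t|_l,\nu|_l)\in T\text{ for all }l.\tag{4.1}$$

Fix a primitive recursive decoding of integers into pairs of finite sequences under which every pair has infinitely many codes. The *tree machine* stores a finite sequence, initially empty, and repeats these steps.

(i) Clear a counter, and increase it at each step until the input is $1$.

(ii) Decode its value as a pair $(\pi,\nu)$. Stop unless $(\pi,\nu)\in T$ and $\nu$ properly extends the stored sequence.

(iii) Store $\nu$. Output a separator followed by the digits of $\pi$.

Inputs are ignored outside (i).

LEMMA 4.2. *Suppose that the tree machine has a fair computation in which, for each $l$, only finitely many queries disagree with $t$ in the first $l$ places. Then $t\in\mathcal A$.*

*Proof.* All blocks terminate, and fairness ends every wait in (i). Hence there are infinitely many complete passes through (i)–(iii). The sequences stored in these passes increase to some $\nu\in\mathbb N^{\mathbb N}$. For fixed $l$, every sufficiently late query begins with $t|_l$. Since $T$ is closed under initial segments, $(t|_l,\nu|_l)\in T$. □

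Given a Turing machine $M$, the *halting tester* repeatedly increases a counter $l$ and stops if $M$ halts within $l$ steps. It ignores its input and has no output. If $M$ halts, the tester has no computation. Otherwise it has a proper one.

## 5. Newton's method at a regular zero

We first embed an arbitrary polynomial recursion in the normalized errors of Newton's method. Let $\Phi(w,o)$ be a polynomial map with values in the space of $w$, and let $\varepsilon>0$. Choose $a\ge1$ with $2^a\ge\deg\Phi$. There is a linear map $\Lambda$, depending linearly on $\Phi$, such that
$$\Lambda\big((1,o,w)^{\otimes2^a}\big)=\Phi(w,o).$$
Choose $b\ge3$ so large that $\eta:=2^{-b}$ satisfies $\eta<\varepsilon$ and $(2^a+3)\eta<1/6$. Put $\ell:=a+b$.

The variables of the system are real numbers $h,Y,s$, a complex number $Z$, tensors $X^1,\dots,X^a$, and vectors $V^1,\dots,V^b$ of the same size as $w$. The first coordinate is $h$. We use the abbreviations
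$$X^0:=\big(s,\tfrac12(s-\operatorname{Re}Z),V^b\big),\qquad V^0:=\Lambda X^a,$$
and write $W$ for the last component of $V^b$. The components of $F$ are
$$
\begin{gathered}
h+YW,\qquad Y+(\operatorname{Im}Z)^2,\qquad s+|Z|^2,\qquad Z+Z^2,\\
X^{j+1}+X^j\otimes X^j\quad(0\le j<a),\qquad V^{j+1}+sV^j\quad(0\le j<b).
\end{gathered}\tag{5.1}
$$
The tensors evaluate $\Phi$. The vectors $V^j$ delay the result, and the delay is what makes the estimates valid for arbitrary starting points.

Subscripts now denote iterations. We have $Z_{k+1}=Z_k^2/(1+2Z_k)$. By the classical observation of Schröder and Cayley, $Z_k/(1+Z_k)$ is squared at each step. For a sequence converging to $0$ with $Z_0\ne0$, let $2\pi\theta$ be the argument of $Z_0/(1+Z_0)$, and put
$$r_k:=|Z_k|,\qquad o_k:=\sin^2(2^k\pi\theta),\qquad w_k:=V^b_k/r_k,\qquad \kappa_k:=W_k/r_k .$$
Then $r_{k+1}=r_k^2(1+O(r_k))$. The numbers $Z_k$ are eventually real if $\theta$ is a dyadic rational, and are never real otherwise.

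Given $w^\circ$, call a starting point *prepared* if $Z_0\ne0$ and each other variable, divided by $r_0$, is at distance less than $r_0$ from the following value:

- $1$, for $h$, $Y$, and $s$;
- $(1,0,w^\circ)^{\otimes2^j}$, for $X^j$ with $j\ge1$;
- $\Phi(w^\circ,0)$, for $V^j$ with $j\ge1$.

The prepared points form an open set, and every small $Z_0\neq0$ occurs in one of them.

LEMMA 5.1. *Every Newton sequence of* (5.1) *that converges to $0$ with $Z_0\ne0$ satisfies, for all large $k$,*
$$\|w_k\|\le r_k^{-\varepsilon},\qquad \|w_{k+\ell}-\Phi(w_k,o_k)\|\le r_k^{1/3},\tag{5.2}$$
$$Y_{k+1}=(\operatorname{Im}Z_k)^2(1+O(r_k)),\qquad h_{k+1}-h_{k+2}=r_kY_k\big(\kappa_k+O(r_k^{1/2})\big).\tag{5.3}$$
*If the starting point is prepared and $r_0$ is sufficiently small, the sequence converges to $0$ and these estimates hold uniformly for all $k\ge0$. In that case also $h_0>h_1$, and $\|w_k-\Phi(w^\circ,0)\|\le r_0^{1/3}$ for $0\le k<\ell$.*

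*Proof.* We use (3.1) throughout. First, $s_{k+1}=r_k^2(1+O(r_k))$, so $s_k=r_k(1+O(r_k^{1/2}))$. Next,
$$V^{j+1}_{k+1}=s_kV^j_k-s_kV^j_{k+1}-s_{k+1}V^j_k.\tag{5.4}$$
The sequence $V^0_k$ is bounded. If $V^j_k=O(r_k^{1-2^{-j}})$, then (5.4) gives
$$V^{j+1}_{k+1}=O(r_k^{2-2^{-j}})=O(r_{k+1}^{1-2^{-j-1}}).$$
Hence $V_k^b$, and with it $X^0_k$, is $O(r_k^{1-\eta})$. The same bound passes successively to $X^1,\dots,X^a$, since
$$X^{j+1}_{k+1}=X^j_k\otimes X^j_k-X^j_k\otimes X^j_{k+1}-X^j_{k+1}\otimes X^j_k.\tag{5.5}$$
It then passes to $V^0$ and, by (5.4), to every $V^j$. In particular the first inequality in (5.2) holds.

Let a bar denote division by $r_k$ at time $k$. The bounds just obtained give
$$
\begin{aligned}
\bar X^0_k&=(1,o_k,w_k)+O(r_k^{1/2}),\\
\bar X^{j+1}_{k+1}&=\bar X^j_k\otimes\bar X^j_k+O(r_k^{1-3\eta}),\\
\bar V^{j+1}_{k+1}&=\bar V^j_k+O(r_k^{1/2-\eta}).
\end{aligned}\tag{5.6}
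$$
Follow these relations from time $k$ to time $k+\ell$. The squaring at time $k+j$ multiplies an existing error by $O(r_k^{-2^j\eta})$, and the delays do not amplify errors. The total error is therefore $O(r_k^{1/2-(2^a+3)\eta})$. This proves (5.2).

The map $Z\mapsto Z^2/(1+2Z)$ is real on the real axis and has derivative $O(|Z|)$. Thus $\operatorname{Im}Z_{k+1}=O(r_k)\operatorname{Im}Z_k$. This gives the formula for $Y_{k+1}$, and also $Y_{k+1}=O(r_k)Y_k$. Consequently
$$h_{k+1}=Y_kW_k-Y_kW_{k+1}-Y_{k+1}W_k=r_kY_k\big(\kappa_k+O(r_k^{1-2\eta})\big),$$
and $h_{k+2}=r_kY_k\,O(r_k^{2-2\eta})$. This proves (5.3).

A prepared point is $O(r_0)$, so its Newton sequence converges when $r_0$ is small. The bounds on $s_k$, $V^j_k$, and $X^j_k$ hold at $k=0$ by definition, and $Y_1=O(r_0)Y_0$. The argument above is therefore valid from $k=0$, with constants independent of $r_0$. Also $h_1=O(r_0^2)<h_0$. The last assertion follows by applying (5.6) to the initial values of $X^j$ and $V^j$. □

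THEOREM 5.1. (1) *There are quadratic systems $F_0,F_1$ of the same size, with rational coefficients, such that for $t\in\mathcal C$ the system $F_t:=(1-t)F_0+tF_1$ has a descending sequence if and only if $t\in\mathcal A$.*

(2) *From a Turing machine $M$ one can compute a rational quadratic system $F_M$ with the following properties. If $M$ halts, there is no descending sequence. Otherwise the starting points of descending sequences have positive measure in every neighborhood of $0$.*

*Proof.* (1) Apply Lemma 4.1 to the tree machine. Let $D\ge4$ be an even integer that exceeds by at least $2$ the degrees in $\omega$ of $Q$, $QG_t$, and $Q\Gamma$. For $w=(\lambda,\mu,\kappa)$ define
$$\Phi(w,o):=\Big(\lambda^DQ,\ \ \lambda^DQG_t,\ \ \lambda^DQ\,(1-\Gamma)-1\Big),$$
where the functions on the right are evaluated at $(\mu/\lambda,o)$. This is a polynomial map, affine in $t$. Denote its three blocks by $\Phi_1,\Phi_2,\Phi_3$. The polynomial $\Phi_3+1$ is divisible by $\lambda^2$. Let $g$ bound the degree of $\Phi$, put $\varepsilon:=1/(13(2D+1)g)$, and let $F_t$ be the system (5.1).

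Write $w_k=(\lambda_k,\mu_k,\kappa_k)$ and $\omega_k:=\mu_k/\lambda_k$. Suppose that (5.2) holds and $\lambda_k^2\ge r_k^{2g\varepsilon}$. At $(w_k,o_k)$ we then have $\Phi_1\ge r_k^{Dg\varepsilon}$ and $\|\Phi\|=O(r_k^{-g\varepsilon})$. Since $G_t=\Phi_2/\Phi_1$, it follows for small $r_k$ that
$$\|\omega_{k+\ell}-G_t(\omega_k,o_k)\|=O\big(r_k^{1/3-(2D+1)g\varepsilon}\big)\le r_k^{1/4}.\tag{5.7}$$
Note also that $r_{k+\ell}\le r_k^4$ when $r_k$ is small.

($\Longrightarrow$) Consider a descending sequence. If $Z_k$ were eventually real, then $Y_k$, and hence $h_k$, would eventually vanish. So $Z_0\neq0$ and $\theta$ is not dyadic. By (5.3), $\kappa_k\ge-1/4$ for large $k$. By (5.2) it follows that
$$\Phi_3(w_k,o_k)+1\ge\tfrac12$$
for large $k$. The left side is $\lambda_k^2\,O(r_k^{-g\varepsilon})$. Therefore $\lambda_k^2\ge r_k^{2g\varepsilon}$ and $\Gamma(\omega_k,o_k)<1$. By (5.7), a tail of $\omega_k$ along any residue class modulo $\ell$ is a $\delta$-orbit.

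The distance from $2^k\theta$ to $\mathbb Z$ is never zero. It doubles while it is at most $1/4$, and a value in $(1/4,1/3)$ is followed by one greater than $1/3$. Hence $o_k\ge3/4$ infinitely often, and this occurs infinitely often in some residue class. Lemma 4.1(1), applied to that class, gives a fair computation. By Lemma 4.2, $t\in\mathcal A$.

($\Longleftarrow$) Let $\nu$ be as in (4.1), and take $\omega^\circ,\delta,\varepsilon_j$ from Lemma 4.1(2). Construct a proper computation by supplying the input $1$ once in the $i$th pass, at a step $j_i\ge1$ at which the counter in (i) codes $(t|_i,\nu|_i)$. Its queries meet the requirements of Lemma 4.1(2). Since every pair has infinitely many codes, each gap $j_{i+1}-j_i$ can be made as large as we wish.

Put $k_i:=(j_i-1)\ell$ and $\theta:=\sum_i2^{-k_i-1}$. This number is not dyadic, and the fractional part of $2^k\theta$ is $\sum_{k_i\ge k}2^{k-k_i-1}$. With sufficiently large gaps we therefore have $o_{k_i}\ge1-\varepsilon_{j_i}$, and $o_k\le0.51$ for all other $k$.

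Let $w^\circ:=(2,2\omega^\circ,0)$, and start from a prepared point with this $\theta$ and with $r_0$ small. For $-\ell\le k<0$ set $w_k:=w^\circ$, $o_k:=0$, and $r_k:=r_0$. By Lemma 5.1, (5.2) holds for all $k\ge-\ell$. Since $\lambda_{k+\ell}\ge\lambda_k^D-1$, we have $\lambda_k\ge2$ throughout. Thus (5.7) holds throughout as well. If $r_0^{1/16}\le\delta$, each of the sequences
$$(\omega_{i+(j-1)\ell})_{j\ge0},\qquad i=0,\dots,\ell-1,$$
is a $\delta$-orbit starting at $\omega^\circ$.

For $i=0$ the inputs match the computation just constructed. For $i\ne0$ they match the proper computation that receives only zeros and waits forever in (i). Lemma 4.1(2) gives $\Gamma\le3/4$ in every case. Hence $\kappa_k\ge2^D/4-1-r_0^{1/3}\ge2$ for all $k\ge0$. Every $Y_k$ is positive, so Lemma 5.1 shows that the sequence is descending.

(2) Use the halting tester with $t=0$, and replace $o$ by $0$ in the definition of $\Phi$. As above, a descending sequence yields a computation, so $M$ does not halt. Conversely, suppose that $M$ does not halt. The second half of the argument then applies to every prepared point with $r_0$ small and $\theta$ not dyadic. These points form a nonempty open set with a null set removed, and they approach the origin as $r_0\to0$. □

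## 6. The dichotomy

For a type $\mathcal T=(c;a_1,\dots,a_m)$, let $\mathcal Q(\mathcal T)$ be the family of programs
$$\text{minimize } c^Tx+\tfrac12\|x\|^2\quad\text{subject to}\quad a_i^Tx+\tfrac12x^TB_ix\le0,\quad i=1,\dots,m,$$
with every $B_i$ positive semidefinite. We identify it with the closed convex cone of tuples $(B_1,\dots,B_m)$. Each of these programs satisfies Slater's condition and has the origin as its unique solution. The Hessian of the Lagrangian is positive definite for every multiplier.

THEOREM 6.1. *Let $\mathcal T$ be a type.*

(1) *If $\mathcal T$ satisfies* LI, *then for every $N$ all programs of type $\mathcal T[N]$ have property* (I).

(2) *If $\mathcal T$ violates* LI, *then for every sufficiently large $N$ the set of programs in $\mathcal Q(\mathcal T[N])$ with property* (I) *is complete coanalytic. Even its intersection with a certain line segment is not Borel. If $\mathcal T$ is rational, the rational programs in this set form a $\Pi^1_1$-complete set.*

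*Both statements remain true with* RI *in place of* LI *and* (S) *in place of* (I).

*Proof.* Part (1) is Proposition 2.1 applied to $\mathcal T[N]$.

For (2), consider the pairs consisting of a program and a run that violates the required property. They are defined by semialgebraic conditions on the data and on consecutive iterates, together with quantifiers over integers. They therefore form a Borel set, which is arithmetical when $\mathcal T$ is rational. Projecting out the run shows that the programs with the property form a coanalytic set, and that the rational ones form a $\Pi^1_1$ set.

For hardness, take $F_t$ from Theorem 5.1(1). Its size can be increased at will by adjoining coordinates with $q_j=0$. Choose one $K$ for all $t\in[0,1]$. Then $t\mapsto P(F_t)$ parametrizes a line segment in $\mathcal Q(\mathcal T[N])$. Tails of a descending sequence are descending and start arbitrarily near $0$. Theorems 3.1 and 5.1 therefore give, for $t\in\mathcal C$,
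$$P(F_t)\text{ has property (I)}\iff t\notin\mathcal A.\tag{6.1}$$
If RI fails, they give the same equivalence for (S). Since $\mathcal A$ is complete analytic, the first two assertions follow. If $\mathcal T$ is rational, the parameters with digits $1^{i+1}000\cdots$ give a computable reduction from the $\Pi^1_1$-complete set $\mathbb N\setminus E$. □

*Example.* For (I) one may take $n=1$, $c=-1$, and $a_1=a_2=1$. The only defect of $\mathcal T[N]$ is then that two constraints have the same gradient. For (S) one may take the vectors $(1,0)$, $(0,1)$, $(1,1)$ considered in [5, §5], with $c=(-2,-2)$. In both cases the number of active constraints exceeds the number of variables by one.

The failures used in Theorem 6.1 may be confined to a null set of starting points. Disregarding null sets does not make the problem decidable.

THEOREM 6.2. *Let $\mathcal T$ be a rational type that violates* LI. *From a Turing machine $M$ one can compute an integer $N$ and a rational program $P(F_M)\in\mathcal Q(\mathcal T[N])$ with the following properties.*

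(1) *If $M$ halts, the program has property* (I).

(2) *Otherwise, every neighborhood of the solution contains a set of starting points of positive measure from which the run $x^{k+1}=S(x^k)$ never has all constraints active. If* RI *fails, these runs never satisfy* (2.1).

*Consequently no algorithm distinguishes these two classes of programs.*

*Proof.* Combine Theorems 3.1 and 5.1(2). Since $v$ is linear and surjective, the points $x^0$ admitted in Theorem 3.1(2) have positive measure in every neighborhood of $0$. An algorithm distinguishing the two classes would decide the halting problem. □

## 7. Application to existing algorithms

Properties (I) and (S) refer to all runs. We now show that restricting attention to one standard method does not remove the obstruction. Consider the following methods, each with unit steps.

(a) The SQP method with $H_k=I$.

(b) Wilson's method [22], in which $H_k=\nabla^2f+\sum_iu_i^k\nabla^2g_i$ and $u^{k+1}$ is any multiplier of $Q(x^k,H_k)$. The initial estimate $u^0\ge0$ lies in a fixed bounded set.

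(c) Fletcher's method [11], with either choice of $H_k$. Here the constraints of $Q(x^k,H_k)$ are replaced by $\alpha$ times their $\ell_1$ violation, and the step is confined to a ball of fixed radius.

THEOREM 7.1. *Let $\mathcal T$ violate* LI, *and in* (c) *let $\alpha$ be sufficiently large, depending only on $\mathcal T[N]$. On each program $P(F)$ of type $\mathcal T[N]$, methods* (a)–(c) *generate the iterates $x^{k+1}=S(x^k)$ from all starting points near the solution, and so converge Q-quadratically.*

*For each method and all large $N$, the programs in $\mathcal Q(\mathcal T[N])$ on which it identifies the active constraints from all sufficiently close starting points do not form a Borel set. Theorem 6.2 also holds for each method. If* RI *fails, the same conclusions hold for strong identification.*

*Proof.* The Hessian of each constraint of $P(F)$ is a positive semidefinite form in $v$. Lemma 3.3 therefore applies to the matrices in (a), and to those in (b) as long as $u^k$ stays in a bounded set. For $x^k$ small we have $\|H_k(x^{k+1}-x^k)\|\le1$. Lemma 2.1(1) then bounds $u^{k+1}$, and its proof gives a bound depending only on the type. Induction establishes the first assertion for (a) and (b).

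If $\alpha$ exceeds this bound, the optimality conditions of $Q(x^k,H_k)$ show that $S(x^k)$ also minimizes the strongly convex penalty model in (c). Near the solution this point lies inside the ball, and the multipliers of the penalty subproblem are multipliers of $Q(x^k,H_k)$. Thus (c) generates the same iterates.

By Theorem 3.1, each method identifies the active constraints of $P(F_t)$ from all nearby starting points exactly when $t\notin\mathcal A$, for $t\in\mathcal C$. The same is true of strong identification when RI fails. The remaining assertions follow as in §6. □

## Appendix A

This appendix contains the proof of Lemma 4.1.

Let the machine have $J$ counters. The state of the rational map is $\omega=(b,v_1,\dots,v_J,\chi,\tau)$. Put
$$B:=2+b^2,\qquad u_i:=1+v_i^2,\qquad \iota:=\frac1{1+B^2(1-o)^2},$$
$$\beta:=\Big(\chi,\ \frac B{B+u_1^2},\dots,\frac B{B+u_J^2},\ \iota\Big).$$
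The vector $\beta$ is an approximate observation. Counter $i$ is represented by the exponent $\gamma_i:=\log u_i/\log B\ge0$, and its approximate flag equals $1/(1+B^{2\gamma_i-1})$.

Let $\mathcal B$ be the finite set of observations whose state is not the stop state. By Hermite interpolation, every integer-valued function $\varphi$ on $\mathcal B$ extends to a polynomial with rational coefficients satisfying
$$\varphi(\beta)=\varphi(\bar\beta)+O(\|\beta-\bar\beta\|^6)\quad\text{near each }\bar\beta\in\mathcal B.$$
Let $\operatorname{next}(\beta)$ be such an extension of the next state. Let square brackets denote such an extension, evaluated at $\beta$, of the indicator that the observation prescribes the enclosed action. Define $G_t$ by
$$
\begin{aligned}
b'&=B,\qquad\qquad \chi'=\operatorname{next}(\beta),\\
v_i'&=u_i\big(B\,[\Delta_i=1]+[\Delta_i=0]+B^{-1}[\Delta_i=-1]\big),\\
\tau'&=[\text{no output}]\,\tau+[\text{output }\#]\,t+[\text{output }0]\,3\tau+[\text{output }1]\,(3\tau-2),
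\end{aligned}
$$
and set
$$\Gamma:=4^{|\mathcal B|}B\prod_{\bar\beta\in\mathcal B}\|\beta-\bar\beta\|^2+\big(\tau-\tfrac12\big)^2+(1-\iota)^2\big(\tfrac32o\big)^4 .$$
A product of powers of $B$, the $B+u_i^2$, and $1+B^2(1-o)^2$ is a common denominator, and it is at least $1$.

The register $\tau$ checks queries. In exact arithmetic it remains in $[0,1]$ while the digits of a query agree with those of $t$. At the first wrong digit it satisfies $|\tau-\frac12|\ge\frac32$.

*Estimates for one step.* Along any $\delta$-orbit, $b_{j+1}\ge1+b_j^2$, so $B_j\to\infty$. Moreover,
$$\tfrac12B_j^2\le B_{j+1}\le2B_j^2\quad\text{whenever }B_j\ge4.\tag{A.1}$$
Consider a step at which $B$ is large, $|\tau|\le2$, $\|\beta-\bar\beta\|\le B^{-1/2}$ for some $\bar\beta\in\mathcal B$, and the orbit error is at most $B^{-2}$. Every interpolating polynomial is then within $O(B^{-3})$ of its value at $\bar\beta$. Hence $\chi'$ and $\tau'$ are within $O(B^{-2})$ of the values prescribed by $\bar\beta$. Also $v_i'=u_iB^{\Delta_i}(1+O(B^{-1}))$. Taking logarithms and using (A.1), we obtain
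$$\gamma_i'=(\gamma_i+\Delta_i)_++O\Big(\frac{1+\gamma_i}{\log B}\Big).\tag{A.2}$$
The constants depend only on the machine. From now on we suppress the counter index, and subscripts denote steps.

*Proof of* (1). Distinct points of $\mathcal B$ are at least $1$ apart. Thus $\Gamma<1$ implies that $\|\beta_j-\bar\beta_j\|\le B_j^{-1/2}$ for a nearest $\bar\beta_j\in\mathcal B$, and that $|\tau_j-\frac12|<1$. By (A.1), $\log B_j$ is eventually bounded above and below by positive multiples of $2^j$. Hence $\delta^{4^j}\le B_j^{-2}$ for large $j$, and the estimates for one step apply. We show that the $\bar\beta_j$ are eventually the observations of a computation.

The states follow the transition rule, by the estimate for $\chi'$. For each counter, (A.2) gives $\gamma_j=O(j)$, so the errors in (A.2) are summable. Choose a large $j_0$ beyond which their absolute values sum to less than $1/10$. Define
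$$\tilde\gamma_{j_0}:=\gamma_{j_0},\qquad \tilde\gamma_{j+1}:=(\tilde\gamma_j+\Delta_j)_+,\qquad n_j:=\lfloor\tilde\gamma_j+\tfrac12\rfloor .$$
Then $|\gamma_j-\tilde\gamma_j|<1/10$ and $n_{j+1}=(n_j+\Delta_j)_+$. If the flag in $\bar\beta_j$ is $1$, the bound on $\|\beta_j-\bar\beta_j\|$ gives $\gamma_j\le\frac14+o(1)$. If it is $0$, the bound gives $\gamma_j\ge\frac34-o(1)$. Thus the flag is $1$ exactly when $n_j=0$, and we have a computation.

If $o_j\ge3/4$ and the input in $\bar\beta_j$ were $0$, the last term of $\Gamma$ would be at least $(9/8)^4(1-o(1))$, which exceeds $1$ for large $j$. So the input is $1$.

Finally, consider a query begun at step $j$. Through its first $l$ digits, $\tau$ differs from its value in exact arithmetic by $O(3^l\sum_{i\ge j}B_i^{-2})$. For fixed $l$ this tends to zero as $j\to\infty$. A wrong digit among the first $l$ of a sufficiently late query would therefore contradict $|\tau-\frac12|<1$.

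*Proof of* (2). Let $\omega^\circ:=(b_0,0,\dots,0,\text{start},t)$ with $b_0$ large. Put
$$\delta:=(2B_0)^{-2},\qquad \varepsilon_j:=\delta^{2^j}.$$
By (A.1), $(B_0/2)^{2^j}\le B_j\le(2B_0)^{2^j}$. In particular $\delta^{4^j}\le\varepsilon_j\le B_j^{-2}$.

Let $n_j\le j$ be the value of a counter in the given computation, and let $\bar\beta_j$ be its observation. We claim that at every step

- $|\gamma_j-n_j|\le1/8$ for each counter;
- $\chi_j$ is within $B_j^{-3/4}$ of the state;
- $\tau_j$ is within $1/100$ of its value in exact arithmetic, which lies in $[0,1]$.

These statements hold at $j=0$. Suppose that they hold through step $j$. Then each approximate flag has error at most $B_j^{-3/4}$, and the assumptions on $o_j$ show that $\iota_j$ has error $O(B_j^{-2})$. Hence
$$\|\beta_j-\bar\beta_j\|=O(B_j^{-3/4}),\tag{A.3}$$
and the estimates for one step apply through step $j$.

The error in $\chi_{j+1}$ is therefore $O(B_j^{-2})=O(B_{j+1}^{-1})$. By (A.2), the accumulated error in a counter is
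$$O\Big(\sum_{i\ge0}\frac{2+i}{2^i\log(B_0/2)}\Big).$$
An error introduced into $\tau$ at step $i$ is multiplied by at most $3^i$ before the next separator, because of the bound on the lengths of queries. The accumulated error in $\tau$ is thus $O(\sum_i3^iB_i^{-2})$. For $B_0$ large, independently of $j$, these bounds complete the induction.

By (A.3) the first term of $\Gamma$ is $O(B_j^{-1/2})$. The second is at most $0.51^2<0.27$. The third is at most $0.765^4<0.35$ when the input is $0$, and is $O(B_j^{-4})$ when the input is $1$. Therefore $\Gamma\le3/4$ when $B_0$ is large. □
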